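\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Point identification of direct and spillover effects in take-up games with latent group classes and finite-valued instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When peers affect each other's treatment take-up as well as each other's outcomes, finite-valued instruments typically only bound direct and spillover effects. This paper gives conditions for point identification with any number of peers and two-sided noncompliance. Take-up is an equilibrium of a game. Members are independent given one of finitely many unobserved group classes, equilibrium selection is unknown but depends only on the class and the best responses, and the instrument satisfies a rank condition. Signed weights on the peers' assignments, found by solving linear equations in take-up rates, then reproduce an experiment in which the peers' treatments are imposed. This identifies the direct effect on compliers at every vector of peers' treatments, and the population average effect of peers' treatments. With threshold take-up, spillover effects at fixed own treatment are identified too, provided that the lowest and the highest equilibrium both have positive probability. With thresholds, $m$ peers and $L$ classes, the rank condition holds generically once the instrument has $L(m+1)+1$ values. With one class, $m-1$ values can be too few, while a binary instrument with ordered likelihood ratios suffices for pairs.
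\end{abstract}

\section{Introduction}
Randomized encouragement is the usual remedy for self-selection into treatment. It is harder to use when people decide together. Encouraging one member of a household to be vaccinated may lead the others to follow, and all of their vaccinations may affect her health. Each instrument then moves several treatments at once. A change in outcomes cannot readily be divided between the direct effect of own treatment and the spillover effect of the treatments of peers.

\citet{no2025} argue that a policymaker needs four effects: the direct effect with untreated and with treated peers, and the spillover effect on untreated and on treated individuals. They bound these effects under monotone response and monotone selection assumptions. With several peers, their spillover results require one-sided noncompliance, a restriction shared with \citet{ki2016}, \citet{vb2023} and \citet{dgos2023}. The Wald estimands of \citet{ijm2021} and \citet{hy2024} allow two-sided noncompliance, but include the consequences of induced changes in peers' take-up.

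This paper point identifies effects of all four kinds, for any number of peers and with two-sided noncompliance. The starting point is that a peer who took the treatment whatever others did would cause no simultaneity problem. No value of the instrument need produce such a peer, but a linear combination of values can, if negative weights are allowed. We show that these weights exist, that they can be found from take-up rates alone, and that weights which work for take-up also work for outcomes. The direct effect is then a reweighted Wald ratio. To hold own treatment fixed in a spillover effect, we use weights that produce peers who follow the individual. This last step is proved for best responses of threshold form, and needs the lowest or the highest equilibrium to have positive probability.

Three assumptions are added to the instrumental variable (IV) conditions. First, members are independent given an unobserved group class that takes finitely many values. The class may affect take-up and outcomes arbitrarily, and individuals may select on their own gains. Second, the choice among equilibria depends only on the class and on the best responses. It is otherwise unknown. Third, the instrument has enough values to satisfy a rank condition. With $m$ peers, $L$ classes and threshold take-up, $L(m+1)+1$ values generically suffice, and they may be arbitrarily close together. With one class, we show that $m-1$ values can be too few. Binary instruments remain useful in two one-class cases, each under a ratio condition met by logit and probit models. In pairs with threshold take-up, they identify all four effects if both equilibria occur. In larger groups with complementary take-up, they identify spillover effects on the treated if the lowest equilibrium is played.

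The closest earlier work also treats take-up as a game of complete information. \citet{hy2023} point identify marginal effects for two players, with continuous instruments and a constant selection probability; see also \citet{ls2018}. \citet{bh2023} allow many players and unrestricted selection. They obtain bounds under shape restrictions, and point identification when the instruments have unbounded support, the device used for the game itself by \citet{tamer2003} and \citet{bhr2010}. \citet{amss2025} compute sharp bounds for two-person households. \citet{wu2025} obtains point identification in a different model, where take-up responds to peers' instruments but not to their realized treatments. These studies of treatment effects allow more general dependence between members than we do, so our assumptions are not weaker than theirs. In return, we obtain point identification in groups of any size with unknown selection probabilities, and without continuous or extreme instrument values.

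Several ingredients come from elsewhere. Signed weights that isolate compliance types are due to \citet{abadie2003}, and are studied in general by \citet{nps2023}. Solving an equation in observables and transferring the solution to a latent variable by a rank condition is the argument of proximal causal inference \citep{mgt2018,cui2024}. Here the individual's own instrument takes the place of the proxy. Finite latent classes are used by \citet{am2019} in games of incomplete information, and random equilibrium selection goes back to \citet{bv1984}.

Section~\ref{sec:iv} sets out the model, the parameters and the assumptions. Section~\ref{sec:pairs} treats pairs with a binary instrument, and Section~\ref{sec:multiple} contains the main results for multiple peers. Section~\ref{sec:test} gives testable implications. The appendix contains the proofs.

\section{Instrumental variables with strategic take-up}\label{sec:iv}
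A group consists of individual $i$ and $m\geq1$ peers. Member $j$ receives an instrument $Z_j$ from a set $\mathcal Z$ with $J$ elements, and has a binary treatment $D_j$. The subscript $(j)$ collects all members other than $j$, and $D=(D_i,D_{(i)})$ and $Z=(Z_i,Z_{(i)})$ refer to the whole group. We observe the distribution of $(Y_i,D,Z)$ across groups. A parameter is identified if all structures that satisfy the stated assumptions and generate this distribution give it the same value.

Let $B_j(z,t)\in\{0,1\}$ be the treatment that member $j$ chooses when her instrument is $z$ and the treatments of the others are $t\in\{0,1\}^m$. We call the function $B_j(z)=B_j(z,\cdot)$ her best response at $z$. The potential outcomes $Y_i(a,t)$ are integrable, and may depend in any way on own treatment $a$ and on which peers are treated. Each group belongs to an unobserved class $\xi\in\{1,\dots,L\}$, and every class has positive probability.

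\begin{assumption}[Instrumental variables]\label{ass:iv}\
\begin{enumerate}
\item (Exclusion) $Y_i=Y_i(D_i,D_{(i)})$, and $D_j=B_j(Z_j,D_{(j)})$ for every member $j$.
\item (Independence) $Z$ is jointly independent of $\xi$, the best responses and the potential outcomes. Every assignment in $\mathcal Z^{m+1}$ has positive probability.
\item (Monotonicity) For two given values $z_0,z_1\in\mathcal Z$, $B_i(z_1,t)\geq B_i(z_0,t)$ for all $t$.
\end{enumerate}
\end{assumption}
The first part says that take-up is a pure-strategy equilibrium. It does not sign the response to peers' take-up, and noncompliance may be two-sided.

\subsection{Causal parameters of interest}
The direct effect at peers' treatments $t$ is the local average treatment effect of \citet{ia1994} in a population where those treatments are imposed:
\begin{align}
\tau_D(t)=\E[Y_i(1,t)-Y_i(0,t)\mid B_i(z_1,t)>B_i(z_0,t)].
\end{align}
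Fix a value $z$ of the own instrument. The spillover effect of moving the peers from $s$ to $t$, for those who choose own treatment $a$ in both cases, is
\begin{align}
\tau_S(a;s,t)=\E[Y_i(a,t)-Y_i(a,s)\mid B_i(z,s)=B_i(z,t)=a].
\end{align}
We also consider the effect of this move on the whole population, with own take-up free to respond:
\begin{align}
\tau_P(s,t)=\E[Y_i(B_i(z,t),t)-Y_i(B_i(z,s),s)].
\end{align}
The conditioning events are assumed to have positive probability.

The effects $\tau_D(\zero)$, $\tau_D(\one)$, $\tau_S(0;\zero,\one)$ and $\tau_S(1;\zero,\one)$ are the counterparts of the four parameters of \citet{no2025}. They are not the same numbers in general. Those authors define subpopulations by the equilibrium response of the whole group to the instruments. We define them by the best response of the individual, so that each person included would choose both of the situations being compared.

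All three parameters are built from the following vectors, indexed by $z\in\mathcal Z$:
\begin{align}
\pi_{a,s}[z]=\Prob[B_i(z,s)=a],\qquad
\mu_{a,t,s}[z]=\E\big[Y_i(a,t)\,\ind\{B_i(z,s)=a\}\big].
\end{align}
Let $y_t=\mu_{1,t,t}+\mu_{0,t,t}$, so that $y_t[z]=\E[Y_i(B_i(z,t),t)]$. By monotonicity,
\begin{align}\label{eq:blocks}
\tau_D(t)=\frac{y_t[z_1]-y_t[z_0]}{\pi_{1,t}[z_1]-\pi_{1,t}[z_0]},\qquad
\tau_P(s,t)=y_t[z]-y_s[z].
\end{align}
Whenever $B_i(z,s)=a$ implies $B_i(z,t)=a$, we also have
\begin{align}\label{eq:blockS}
\tau_S(a;s,t)=-\tau_S(a;t,s)=\frac{\mu_{a,t,s}[z]-\mu_{a,s,s}[z]}{\pi_{a,s}[z]}.
\end{align}

\subsection{Identifying assumptions}
For member $j$ and class $\ell$, let $\mathcal B_{j\ell}$ be a set that contains the possible values of $B_j(z)$, including the two constant best responses. Write $p_j(z,b\mid\ell)=\Prob[B_j(z)=b\mid\xi=\ell]$. The researcher need not know $L$, the sets or the probabilities.

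\begin{assumption}[Group classes]\label{ass:class}
Given $\xi$, the pair $(B_i(\cdot),Y_i(\cdot))$ and the best responses $B_j(\cdot)$, $j\neq i$, are mutually independent.
\end{assumption}
Classes capture sorting and common shocks. Within a class, a peer's inclination to take the treatment is unrelated to the potential outcomes of $i$. The case $L=1$ describes randomly formed groups in which peers matter only through their treatments.

\begin{assumption}[Equilibrium selection]\label{ass:sel}
For each class $\ell$ and each profile $\beta\in\prod_j\mathcal B_{j\ell}$, there is a distribution $\sigma_\ell(\cdot\mid\beta)$ on the pure-strategy equilibria of $\beta$ such that
\[
\Prob[D=d\mid Z,\xi,B(\cdot),Y_i(\cdot)]=\sigma_\xi\big(d\mid (B_j(Z_j))_j\big).
\]
\end{assumption}
This assumption plays the role that irrelevance plays in \citet{no2025}. It closes the path from a member's instrument to the take-up of others, except through her own best response. It excludes selection that depends on the size of payoffs within a best response. Existence of a pure-strategy equilibrium is part of the assumption.

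\begin{assumption}[Rank]\label{ass:rank}
For every member $j$: if $\sum_\ell\sum_{b\in\mathcal B_{j\ell}}c(\ell,b)\,p_j(z,b\mid\ell)=0$ for all $z\in\mathcal Z$, then $c(\ell,b)$ does not depend on $b$.
\end{assumption}
Thus the only linear relations among the functions $p_j(\cdot,b\mid\ell)$ are those implied by probabilities summing to one. This limits the dependence between members, because the number of classes must be small relative to the number of instrument values.

Our results on $\tau_S$ mostly use the threshold rules of \citet{gran1978}. Let $|t|$ be the number of ones in $t$.
\begin{assumption}[Thresholds]\label{ass:thr}
Each $\mathcal B_{j\ell}$ consists of the rules $t\mapsto\ind\{|t|\geq r\}$, $r=0,\dots,m+1$.
\end{assumption}
We then identify a best response with its threshold, and write $R_j(z)$ for the threshold of $B_j(z)$. Such games have a lowest and a highest equilibrium. The assumption does not restrict outcomes.

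As an example, consider the index model
\begin{align}\label{eq:index}
B_j(z,t)=\ind\{V_j\leq\alpha_j(z)+\gamma_j(t,\xi)\},
\end{align}
with shocks $V_j$ that are logistic or standard normal, and independent of each other and of $\xi$. Suppose that $\gamma_j$ takes $N$ distinct values, none of which occurs in two classes. Appendix~\ref{app:index} shows that the rank condition holds as soon as $\alpha_j$ takes $N+1$ distinct values. If $\gamma_j(t,\ell)$ is a strictly increasing function of $|t|$, we call \eqref{eq:index} the threshold index model, and $N=L(m+1)$. Under Assumption~\ref{ass:thr} with $J\geq L(m+1)+1$, the rank condition therefore fails only on a null set of threshold distributions: it holds when a certain determinant is nonzero, and the example shows that this polynomial is not identically zero. None of our identification formulas uses the form \eqref{eq:index}.

Finally, for each $d=(a,t)$, collect the data in two $J\times J^m$ matrices,
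\begin{align}
P_d[z,w]&=\Prob[D=d\mid Z_i=z,Z_{(i)}=w],\\
Q_d[z,w]&=\E[Y_i\,\ind\{D=d\}\mid Z_i=z,Z_{(i)}=w].
\end{align}
A vector $\kappa\in\mathbb R^{J^m}$ is a set of signed weights on the peers' assignments $w$.

\section{Pairs with a binary instrument}\label{sec:pairs}
Let $m=1$, $L=1$ and $\mathcal Z=\{0,1\}$, and call the peer $j$. With thresholds, each member is a starter, a follower or a refuser at a given value of her instrument. Denote the probabilities of these thresholds by $e_k(z)$, $f_k(z)$ and $h_k(z)$, for $k=i,j$. Table~\ref{tab:pairs} lists the equilibria. Two followers both take the treatment with an unknown probability $\lambda$.

\begin{table}[ht]\centering\small
\caption{Equilibrium take-up $(D_i,D_j)$ in a pair}\label{tab:pairs}
\begin{tabular}{lccc}
\toprule
& $j$ starter & $j$ follower & $j$ refuser\\
\midrule
$i$ starter $(R_i=0)$ & $(1,1)$ & $(1,1)$ & $(1,0)$\\
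$i$ follower $(R_i=1)$ & $(1,1)$ & $(1,1)$ or $(0,0)$ & $(0,0)$\\
$i$ refuser $(R_i=2)$ & $(0,1)$ & $(0,0)$ & $(0,0)$\\
\bottomrule
\end{tabular}
\end{table}

Two instrument values are too few for Assumption~\ref{ass:rank}. In its place we require positive probabilities and ordered likelihood ratios:
\begin{align}\label{eq:mlr}
\frac{e_k(1)}{e_k(0)}>\frac{f_k(1)}{f_k(0)}>\frac{h_k(1)}{h_k(0)},\qquad k=i,j.
\end{align}
This holds in the threshold index model when $\alpha_k(1)>\alpha_k(0)$, because the logistic and normal densities are strictly log-concave.

\begin{lemma}[Identification with pairs]\label{lem:pairs}
Let Assumptions \ref{ass:iv}, \ref{ass:class}, \ref{ass:sel} and \ref{ass:thr} and condition \eqref{eq:mlr} hold, with $m=1$, $L=1$ and $J=2$.
\begin{enumerate}
\item The probabilities $e_i,f_i,h_i$, and hence all $\pi_{a,s}$, are identified.
\item $\tau_D(0)$, $\tau_D(1)$ and $\tau_P(0,1)$ are identified for every $\lambda$.
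\item $\tau_S(1;0,1)$ is identified if $\lambda<1$, and $\tau_S(0;0,1)$ is identified if $\lambda>0$.
\end{enumerate}
Each $\mu_{a,t,s}$ needed in \eqref{eq:blocks} and \eqref{eq:blockS} equals $Q_{(a,t)}\kappa$, for any solution of $P_{(a,t)}\kappa=\pi_{a,s}$.
\end{lemma}

At least one spillover effect is always identified, and both are identified if both equilibria occur. To see why, consider pairs in which both members are treated. Individual $i$ is then a starter or a follower. If $\lambda<1$, the mix of the two depends on the peer's instrument, although both treatments are held fixed. The peer's instrument therefore separates the mean of $Y_i(1,1)$ for starters from that for followers. Starters are also the individuals for whom $Y_i(1,0)$ is observed, so the two means can be compared.

\section{Groups with multiple peers}\label{sec:multiple}
We now allow any $m\geq1$ and any finite number of classes.

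\subsection{Direct effects}
Call $\kappa$ a \emph{synthetic mandate} for $t$ if
\begin{align}\label{eq:mandate}
\sum_w\kappa(w)=1,\qquad P_{(a,t')}\kappa=0\quad\text{for $a=0,1$ and all }t'\neq t.
\end{align}
After reweighting, the peers are never seen with treatments other than $t$. The system is linear and involves only observed take-up rates.

\begin{theorem}[Identification of direct and population effects]\label{thm:direct}
Let Assumptions \ref{ass:iv}--\ref{ass:rank} hold. For every $t\in\{0,1\}^m$:
\begin{enumerate}
\item A synthetic mandate for $t$ exists.
\item Every synthetic mandate $\kappa_t$ satisfies $P_{(a,t)}\kappa_t=\pi_{a,t}$ and $Q_{(a,t)}\kappa_t=\mu_{a,t,t}$ for $a=0,1$.
\item Writing $\E[\,\cdot\mid z,w]$ for the expectation given $Z_i=z$ and $Z_{(i)}=w$,
\begin{align}
\tau_D(t)&=\frac{\sum_w\kappa_t(w)\big(\E[Y_i\mid z_1,w]-\E[Y_i\mid z_0,w]\big)}{\sum_w\kappa_t(w)\big(\E[D_i\mid z_1,w]-\E[D_i\mid z_0,w]\big)},\\
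\tau_P(s,t)&=\sum_w\big(\kappa_t(w)-\kappa_s(w)\big)\E[Y_i\mid z,w]\quad\text{for every }s.
\end{align}
\end{enumerate}
\end{theorem}

The theorem does not use thresholds. Take-up decisions may be complements or substitutes, and may depend on which peers are treated. It holds for all selection probabilities $\sigma_\ell$. The classes, the game and the selection rule never have to be recovered.

For a numerical example, take one class and one peer with three instrument values. Let her take-up probabilities be $(1/5,1/3,1/2)$ when $i$ is untreated, and $(1/2,2/3,4/5)$ when $i$ is treated. The weights $(10/3,-9,20/3)$ sum to one and turn both probabilities into one. They reproduce a peer who is always treated, although the take-up of the actual peer never exceeds $80\%$.

\subsection{Spillover effects}
A synthetic mandate gives the mean of $Y_i(1,t)$ among those who take the treatment at $t$. For a spillover effect we need this mean in the smaller population that already takes it at $s\leq t$. The relevant equation is
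\begin{align}\label{eq:span}
P_{(a,t)}\kappa=\pi_{a,s}.
\end{align}
Its right-hand side is identified by Theorem~\ref{thm:direct}, so its solvability is a property of the take-up data.

The next theorem shows that solvability is sufficient and, under mild conditions, necessary. For necessity, say that the thresholds of $i$ are \emph{separated} if the random variables $\ind\{\xi=\ell\}$ and $\ind\{\xi=\ell,R_i(z)\leq r\}$, over all $\ell$, $z$ and $r\leq m$, are linearly independent. In the threshold index model this holds if, within each class, the cutoffs $\alpha_i(z)+\gamma_i(t,\ell)$ differ across pairs $(z,|t|)$.

\begin{theorem}[Identification of spillover effects]\label{thm:spill}
Let Assumptions \ref{ass:iv}--\ref{ass:thr} hold. Let $s\neq t$, with either $a=1$ and $s\leq t$, or $a=0$ and $s\geq t$.
\begin{enumerate}
\item If \eqref{eq:span} has a solution, then for every solution $\kappa$ and every synthetic mandate $\kappa_s$,
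\begin{align}
\tau_S(a;s,t)=\frac{(Q_{(a,t)}\kappa)[z]-(Q_{(a,s)}\kappa_s)[z]}{(P_{(a,s)}\kappa_s)[z]}.
\end{align}
\item A solution exists for $a=1$ if every $\sigma_\ell(\cdot\mid\beta)$ gives positive probability to the lowest equilibrium of $\beta$. A solution exists for $a=0$ if every $\sigma_\ell(\cdot\mid\beta)$ gives positive probability to the highest equilibrium.
\item Suppose that the thresholds of $i$ are separated, and that $Y_i(a,t)$ is binary with a mean given $(\xi,B_i(\cdot))$ strictly between zero and one. If \eqref{eq:span} has no solution, then $\tau_S(a;s,t)$ is not identified.
\end{enumerate}
\end{theorem}

If both extreme equilibria have positive probability, Theorems \ref{thm:direct} and \ref{thm:spill} identify all four effects. They also identify the intermediate effects, such as the spillover from one additional treated peer.

The condition on selection cannot be dropped. Suppose that the lowest equilibrium is always played. The probability of $D=(0,t)$ is then the same for all own thresholds above $|t|$, and \eqref{eq:span} has no solution for $a=0$. Variation in the equilibrium that is played thus adds identifying information.

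\subsection{The number of instrument values}
With one class and thresholds, the theorems need $m+2$ instrument values. When selection is unknown, this number cannot be reduced by more than two.

\begin{proposition}[Too few values]\label{prop:few}
Let $L=1$ and $2\leq J\leq m-1$. Let take-up follow the threshold index model, with each $\alpha_j$ one-to-one, $\alpha_i(z_1)>\alpha_i(z_0)$, and separated thresholds for $i$. Let every equilibrium have positive probability. There are binary potential outcomes for which $\tau_D(\one)$ is not identified under Assumptions \ref{ass:iv}, \ref{ass:class}, \ref{ass:sel} and \ref{ass:thr}, even if the distribution of all thresholds is known.
\end{proposition}

Knowledge of the selection rule can replace instrument values. The lowest equilibrium is natural for a new treatment, since it is reached by repeated best responses when nobody is treated at first. In that case a binary instrument identifies spillover effects on the treated for any $m$. Identify treatment vectors with sets of treated members, and let $u_j(z,S)=\Prob[B_j(z,S)=1]$. Define the observable ratio
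\[
c_j=\frac{\Prob[\text{only $j$ is treated}\mid Z_j=0,Z_{(j)}=\zero]}{\Prob[\text{only $j$ is treated}\mid Z_j=1,Z_{(j)}=\zero]}.
\]

\begin{proposition}[Binary instrument and lowest equilibrium]\label{prop:low}
Let Assumptions \ref{ass:iv}--\ref{ass:sel} hold with $L=1$ and $\mathcal Z=\{0,1\}$. Let best responses be nondecreasing in the treatments of others, let the lowest equilibrium be selected, and let all $u_j(z,S)\in(0,1)$. For each peer $j$, let $u_j(0,S)/u_j(1,S)$ be nondecreasing in $S$, and larger at $\{i\}$ than at $\emptyset$. For any $t$, set $\kappa(w)=\prod_{j:t_j=1}(-c_j)^{w_j}\prod_{j:t_j=0}(1-w_j)$. Then $(P_{(1,t)}\kappa)[z]>0$ and
\begin{align}
\tau_S(1;\zero,t)=\frac{(Q_{(1,t)}\kappa)[z]}{(P_{(1,t)}\kappa)[z]}-\E[Y_i\mid D=(1,\zero),Z=(z,\zero)].
\end{align}
\end{proposition}
The weights cancel all groups in which a peer could have started the adoption, which leaves the groups in which $i$ started it. The ratio condition holds in \eqref{eq:index} if $\alpha_j(1)>\alpha_j(0)$ and $\gamma_j$ is strictly increasing. The proposition uses take-up by peers who are not encouraged, so here two-sided noncompliance is a source of identification.

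\subsection{Estimation}
Both \eqref{eq:mandate} and \eqref{eq:span} have the form $H\kappa=q$, and may have many solutions. With $G$ independent and identically distributed groups, replace $P_d$ and $Q_d$ by cell averages, and take
\[
\hat\kappa=\arg\min_\kappa\ \|\hat H\kappa-\hat q\|^2+G^{-1}\|\kappa\|^2.
\]
In \eqref{eq:span}, use $\hat q=\hat P_{(a,s)}\hat\kappa_s$.

\begin{proposition}[Rate]\label{prop:rate}
Fix a structure with $\E[Y_i^2]<\infty$. Under the conditions of Theorem~\ref{thm:direct}, the plug-in estimators of $\tau_D$ and $\tau_P$ have error $O_p(G^{-1/2})$. The same holds for $\tau_S$ under the conditions of Theorem~\ref{thm:spill}.1.
\end{proposition}
The estimator does not use $L$. The rate is pointwise, with $m$ and $J$ fixed. The constant can be large, because there are $J^{m+1}$ cells and the weights grow as the rank condition approaches failure.

\section{Testable implications}\label{sec:test}
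For a measurable set $K$ of outcome values, define $Q^K_d$ as $Q_d$ with $\ind\{Y_i\in K\}$ in place of $Y_i$.

\begin{proposition}[Necessary conditions]\label{prop:test}
Under Assumptions \ref{ass:iv}--\ref{ass:rank}, the following hold for all $a$, $t$ and $K$.
\begin{enumerate}
\item System \eqref{eq:mandate} has a solution $\kappa_t$.
\item If $P_{(a,t)}\kappa=0$, then $Q^K_{(a,t)}\kappa=0$.
\item The vector $Q^K_{(a,t)}\kappa_t$ is nonnegative. From $z_0$ to $z_1$, it weakly increases if $a=1$ and weakly decreases if $a=0$.
\end{enumerate}
\end{proposition}
The second condition says that a combination of peers' assignments that leaves no trace in take-up leaves none in outcomes. It always has content when $m\geq2$, because $P_d$ then has more columns than rows. The third applies the inequalities of \citet{kit2015} to the synthetic experiment. These conditions can refute the model, but they do not verify the rank condition.

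\section{Conclusion}
Strategic take-up and two-sided noncompliance do not rule out point identification of direct and spillover effects. If members are independent within finitely many classes, selection depends only on classes and best responses, and the rank condition holds, a finite-valued instrument can reproduce a mandate on the peers. With thresholds, one further linear equation governs the spillover effect at fixed own treatment. For the design of experiments, the results favor several levels of encouragement, with more levels in larger groups. We have not determined the exact minimal number of levels, and the results do not cover a continuously distributed group effect.

\appendix
\section{Preliminary results}

\subsection{From take-up to outcomes}
For every $b\in\mathcal B_{i\ell}$, define
\begin{align}\label{eq:omega}
\omega_d(\ell,b,w)=\sum_{\beta}\sigma_\ell(d\mid b,\beta)\prod_{j\neq i}p_j(w_j,\beta_j\mid\ell),
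\end{align}
where $\beta$ ranges over the profiles of the peers' best responses in class $\ell$. Since $\sigma_\ell$ is a distribution on equilibria,
\begin{align}\label{eq:omegaprop}
\sum_d\omega_d(\ell,b,w)=1,\qquad \omega_{(a,t)}(\ell,b,w)=0\ \text{ if }b(t)\neq a.
\end{align}
Let $I_a$ be the set of pairs $(\ell,b)$ in which $b\in\mathcal B_{i\ell}$ is not the constant $1-a$. For $d=(a,t)$ and $(\ell,b)\in I_a$, define matrices and a vector by
\begin{align*}
A_a[z,(\ell,b)]&=\Prob[\xi=\ell,B_i(z)=b], &
\Omega_d[(\ell,b),w]&=\omega_d(\ell,b,w),\\
M_d[z,(\ell,b)]&=\E[Y_i(d)\,\ind\{\xi=\ell,B_i(z)=b\}], &
g_{a,s}(\ell,b)&=\ind\{b(s)=a\}.
\end{align*}
Then $\pi_{a,s}=A_ag_{a,s}$ and $\mu_{a,t,s}=M_dg_{a,s}$.

\begin{lemma}\label{lem:transfer}
Under Assumptions \ref{ass:iv}--\ref{ass:sel}, $P_d=A_a\Omega_d$ and $Q_d=M_d\Omega_d$. If $A_a$ has full column rank, then $P_d\kappa=A_ag$ implies $\Omega_d\kappa=g$ and $Q_d\kappa=M_dg$. Assumption~\ref{ass:rank} implies that $A_0$ and $A_1$ have full column rank.
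\end{lemma}
\begin{proof}
By Assumptions \ref{ass:iv} and \ref{ass:sel},
\[
Q_d[z,w]=\E\big[Y_i(d)\,\sigma_\xi\big(d\mid B_i(z),(B_j(w_j))_{j\neq i}\big)\big].
\]
Condition on $(\xi,B_i(\cdot),Y_i(\cdot))$ and use Assumption~\ref{ass:class}. This gives $\E[Y_i(d)\,\omega_d(\xi,B_i(z),w)]$. Pairs outside $I_a$ contribute zero by \eqref{eq:omegaprop}, so $Q_d=M_d\Omega_d$. Replacing the outcome by one gives $P_d=A_a\Omega_d$. The second claim follows by cancelling $A_a$.

For the third, let $A_av=0$. Set $c(\ell,b)=\Prob[\xi=\ell]\,v(\ell,b)$ on $I_a$, and $c(\ell,b)=0$ when $b$ is the constant $1-a$. By Assumption~\ref{ass:rank}, $c(\ell,\cdot)$ is constant, and hence zero.
\end{proof}

\subsection{Synthetic peers}
\begin{lemma}\label{lem:synth}
Let Assumption~\ref{ass:rank} hold. For each class $\ell$, let $\nu_\ell$ be a real function on $\prod_{j\neq i}\mathcal B_{j\ell}$ that sums to one. There is a $\kappa$ with $\sum_w\kappa(w)=1$ and
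\[
\sum_w\kappa(w)\,\omega_d(\ell,b,w)=\sum_\beta\nu_\ell(\beta)\,\sigma_\ell(d\mid b,\beta)\qquad\text{for all }d,\ell,b.
\]
\end{lemma}
\begin{proof}
First let each $\nu_\ell$ be a point mass at a profile $\beta^\ell$. Fix a peer $j$. We claim that the constant function and the functions $p_j(\cdot,b\mid\ell)$ with $b\neq\beta^\ell_j$ are linearly independent. Suppose that $c_0+\sum_\ell\sum_{b\neq\beta^\ell_j}c(\ell,b)p_j(\cdot,b\mid\ell)=0$, and set $c(\ell,\beta_j^\ell)=0$. Write $c_0=c_0\sum_bp_j(\cdot,b\mid1)$. Assumption~\ref{ass:rank} shows that each $c(\ell,\cdot)$ is constant, and hence zero. Then $c_0=0$ as well.

There is therefore a vector $\kappa_j$ on $\mathcal Z$ that sums to one and is orthogonal to every $p_j(\cdot,b\mid\ell)$ with $b\neq\beta_j^\ell$. Since probabilities sum to one, $\sum_z\kappa_j(z)p_j(z,b\mid\ell)=\ind\{b=\beta_j^\ell\}$ for all $\ell$ and $b$. By \eqref{eq:omega}, the product $\kappa(w)=\prod_j\kappa_j(w_j)$ has the required property.

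In general, combine these vectors over all choices $(\beta^1,\dots,\beta^L)$, with coefficients $\prod_\ell\nu_\ell(\beta^\ell)$. The coefficients sum to one, and their marginal in class $\ell$ is $\nu_\ell$.
\end{proof}

\subsection{Changing the potential outcomes}\label{app:perturb}
Suppose that the thresholds of $i$ are separated. For either $a$, the variables $\ind\{\xi=\ell,R_i(z)=r\}$, with $z\in\mathcal Z$ and $(\ell,r)\in I_a$, are then linearly independent. Their matrix of second moments is invertible. So for every matrix $W$ of the size of $M_d$, some linear combination $\phi_W$ of these variables satisfies
\[
\E[\phi_W\,\ind\{\xi=\ell,R_i(z)=r\}]=W[z,(\ell,r)].
\]
Let $Y_i(d)$ be binary, with a mean given $(\xi,B_i(\cdot))$ in $(0,1)$. The conditioning variable takes finitely many values, so we can add $\epsilon\phi_W$ to this mean for all small $\epsilon$. Draw the new $Y_i(d)$ independently of all other primitives given $(\xi,B_i(\cdot))$. This preserves the assumptions and replaces $M_d$ by $M_d+\epsilon W$.

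\subsection{The index model}\label{app:index}
\begin{lemma}\label{lem:zeros}
Let $F$ be the logistic or standard normal distribution function, and let $x_1,\dots,x_N$ be distinct. Unless all coefficients vanish, $x\mapsto a_0+\sum_ka_kF(x+x_k)$ has at most $N$ real zeros.
\end{lemma}
\begin{proof}
We may assume that some $a_k$ with $k\geq1$ is nonzero. In the logistic case, the function is rational in $e^{-x}$, with distinct poles and a nonzero numerator of degree at most $N$. In the normal case, its derivative is $e^{-x^2/2}$ times a nontrivial combination of the $N$ exponentials $e^{-x_kx}$. Such a combination has at most $N-1$ zeros, and Rolle's theorem gives the claim.
\end{proof}

In model \eqref{eq:index}, let $x_{\ell1}<\dots<x_{\ell N_\ell}$ be the values of $\gamma_j(\cdot,\ell)$. They divide the range of $V_j-\alpha_j(z)$ into $N_\ell+1$ intervals, with best responses $b_0,\dots,b_{N_\ell}$. The first and the last are the constant ones. Summation by parts turns the sum in Assumption~\ref{ass:rank} into a constant plus
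\[
\sum_\ell\sum_{k=1}^{N_\ell}\big(c(\ell,b_{k-1})-c(\ell,b_k)\big)F(\alpha_j(z)+x_{\ell k}).
\]
If the total vanishes at $N+1$ distinct values of $\alpha_j(z)$, then all the differences are zero by Lemma~\ref{lem:zeros}.

\section{Proof of Lemma~\ref{lem:pairs}}
Treat $e_k,f_k,h_k$ as vectors in $\mathbb R^2$. By \eqref{eq:mlr}, any two of them are linearly independent. The three ratios in \eqref{eq:mlr} have a weighted average of one, so $e_k(1)>e_k(0)$ and $h_k(1)<h_k(0)$. Hence $v=e_j+\lambda f_j=(1-\lambda)e_j+\lambda(1-h_j)$ satisfies $v(1)>v(0)$.

\emph{First stage.} From Table~\ref{tab:pairs},
\begin{align*}
P_{(1,0)}[\cdot,w]&=h_j(w)\,e_i, & \Prob[D_i=1\mid\cdot,w]&=e_i+v(w)f_i,\\
P_{(0,1)}[\cdot,w]&=e_j(w)\,h_i, & \Prob[D_i=0\mid\cdot,w]&=h_i+(1-v(w))f_i.
\end{align*}
The equations on the left reveal the directions of $e_i$ and $h_i$. The difference over $w$ of those on the right reveals the direction of $f_i$. Decomposing $\Prob[D_i=1\mid\cdot,0]$ along the directions of $e_i$ and $f_i$ gives $e_i$. Decomposing $\Prob[D_i=0\mid\cdot,0]$ along those of $h_i$ and $f_i$ gives $h_i$. Finally, $f_i=1-e_i-h_i$.

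\emph{Outcomes.} The matrices $A_1=[e_i,f_i]$ and $A_0=[f_i,h_i]$ have full rank. By Lemma~\ref{lem:transfer}, every solution of $P_{(a,t)}\kappa=\pi_{a,s}$ gives $Q_{(a,t)}\kappa=\mu_{a,t,s}$. It remains to find solutions. For $a=1$ we have $\pi_{1,0}=e_i$, $\pi_{1,1}=e_i+f_i$, and
\[
P_{(1,0)}\kappa=(h_j^\top\kappa)\,e_i,\qquad
P_{(1,1)}\kappa=(e_j^\top\kappa+f_j^\top\kappa)\,e_i+(e_j^\top\kappa+\lambda f_j^\top\kappa)\,f_i.
\]
Choosing $h_j^\top\kappa=1$ solves the case $t=s=0$. Choosing $(e_j^\top\kappa,f_j^\top\kappa)=(1,0)$ solves $t=s=1$. If $\lambda<1$, choosing $(e_j^\top\kappa,f_j^\top\kappa)=(-\lambda,1)/(1-\lambda)$ solves $t=1$, $s=0$. The case $a=0$ follows by exchanging the labels of the two treatments, which exchanges $e$ with $h$ and $\lambda$ with $1-\lambda$. Now apply \eqref{eq:blocks} and \eqref{eq:blockS}. \qed

\section{Proof of Theorem~\ref{thm:direct}}
\subsection{Existence}
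Apply Lemma~\ref{lem:synth} with every $\nu_\ell$ a point mass at the profile in which peer $j$ has the constant best response $t_j$. Every equilibrium then has $D_{(i)}=t$, whatever the best response of $i$. So $\Omega_{(a,t')}\kappa=0$ for $t'\neq t$. By Lemma~\ref{lem:transfer}, $\kappa$ solves \eqref{eq:mandate}.

\subsection{Validity}
Let $\kappa_t$ be any solution of \eqref{eq:mandate}, and put $\bar\omega_d(\ell,b)=\sum_w\kappa_t(w)\omega_d(\ell,b,w)$. For $t'\neq t$, Lemma~\ref{lem:transfer} with $g=0$ gives $\bar\omega_{(a,t')}=0$ on $I_a$. Outside $I_a$ it vanishes by \eqref{eq:omegaprop}. Since the weights sum to one, \eqref{eq:omegaprop} then gives
\[
\bar\omega_{(1,t)}(\ell,b)+\bar\omega_{(0,t)}(\ell,b)=1\qquad\text{for all }\ell,b.
\]
The term with $a\neq b(t)$ is zero, again by \eqref{eq:omegaprop}. Hence $\bar\omega_{(a,t)}(\ell,b)=\ind\{b(t)=a\}$, that is, $\Omega_{(a,t)}\kappa_t=g_{a,t}$. Multiplying by $A_a$ and by $M_{(a,t)}$ proves part 2.

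We also have $Q_{(a,t')}\kappa_t=0$ for $t'\neq t$. Summing over treatment vectors gives
\[
\sum_w\kappa_t(w)\E[Y_i\mid z,w]=y_t[z],\qquad \sum_w\kappa_t(w)\E[D_i\mid z,w]=\pi_{1,t}[z].
\]
Part 3 follows from \eqref{eq:blocks}. \qed

\section{Proof of Theorem~\ref{thm:spill}}
Write $d=(a,t)$. With thresholds and the stated order of $s$ and $t$, $B_i(z,s)=a$ implies $B_i(z,t)=a$. So \eqref{eq:blockS} applies.

\subsection{Sufficiency}
If $P_d\kappa=\pi_{a,s}=A_ag_{a,s}$, then $Q_d\kappa=\mu_{a,t,s}$ by Lemma~\ref{lem:transfer}. Theorem~\ref{thm:direct} supplies $\mu_{a,s,s}$ and $\pi_{a,s}$.

\subsection{Existence}
Exchanging the labels of the treatments maps threshold $r$ to $m+1-r$, and the highest equilibrium to the lowest. It therefore suffices to treat $a=1$.

Let $n=|t|$. For $k=0,\dots,n$, define a profile $\beta^k$ of peers' thresholds as follows. Of the peers with $t_j=1$, give threshold $0$ to $k$ of them and threshold $k+1$ to the rest. Give threshold $m+1$ to the peers with $t_j=0$. For a class $\ell$ and an own threshold $r$, put $x_\ell^k(r)=\sigma_\ell(d\mid r,\beta^k)$. These numbers have three properties.
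\begin{enumerate}
\item[(i)] If $r\leq k$, then $i$ is treated in every equilibrium. Each remaining peer with $t_j=1$ then has at least $k+1$ treated others, and is treated too. So $d$ is the only equilibrium and $x_\ell^k(r)=1$.
\item[(ii)] If $r>n$, then $d$ is not an equilibrium and $x_\ell^k(r)=0$.
\item[(iii)] If $r=k+1\leq n$, then the lowest equilibrium treats only the $k$ peers with threshold zero. It differs from $d$ and has positive probability, so $x_\ell^k(r)<1$.
\end{enumerate}
On $\{0,\dots,n\}$, the function $x_\ell^n$ is identically one. For $k<n$, the difference $x_\ell^n-x_\ell^k$ vanishes at $r\leq k$ and is positive at $r=k+1$. This system is triangular, so $x_\ell^0,\dots,x_\ell^n$ form a basis of the functions on $\{0,\dots,n\}$. Since $|s|\leq n$, and using (ii), there are coefficients $c_{\ell k}$ with
\[
\sum_{k=0}^n c_{\ell k}\,x_\ell^k(r)=\ind\{r\leq|s|\}\qquad\text{for all }r=0,\dots,m+1.
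\]
At $r=0$, property (i) gives $\sum_kc_{\ell k}=1$. We can therefore apply Lemma~\ref{lem:synth} with $\nu_\ell$ placing mass $c_{\ell k}$ on $\beta^k$. It yields a $\kappa$ with $\Omega_d\kappa=g_{1,s}$, and hence $P_d\kappa=\pi_{1,s}$.

\subsection{Necessity}
If \eqref{eq:span} has no solution, then $g_{a,s}$ is not in the column space of $\Omega_d$. So there is a vector $v$ with $v^\top\Omega_d=0$ and $v^\top g_{a,s}\neq0$. Let $W$ have row $z$ equal to $v^\top$ and all other rows zero. Change $Y_i(d)$ as in Appendix~\ref{app:perturb}, and leave everything else as it is.

All take-up probabilities are unchanged, and $Q_d$ changes by $\epsilon W\Omega_d=0$. Since $Y_i(d)$ is binary, the distribution of $(Y_i,D,Z)$ is unchanged. But $\mu_{a,t,s}[z]$ changes by $\epsilon v^\top g_{a,s}\neq0$, while $\mu_{a,s,s}$ and $\pi_{a,s}$ stay the same. By \eqref{eq:blockS}, $\tau_S(a;s,t)$ changes. \qed

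\section{Proofs of the propositions}
\subsection{Proposition~\ref{prop:few}}
Let $d=(1,\one)$. The columns of $A_1$ are indexed by $r=0,\dots,m$. Since $J<m$, there is a vector $v\neq0$ with $v_0=0$ and $A_1v=0$. Let $\psi^\top$ be the row of $\Omega_d$ for $r=0$.

For each peer $j$, the vectors $p_j(\cdot,r)$ with $r=1,\dots,m$ span $\mathbb R^J$. Indeed, if $\kappa_j$ is orthogonal to them, then $x\mapsto\sum_z\kappa_j(z)F(\alpha_j(z)+x)$ takes the same value at the $m+1$ values of $\gamma_j$. Lemma~\ref{lem:zeros} gives $\kappa_j=0$. Taking products, we can write
\[
\psi(w)=\sum_{\beta\in\{1,\dots,m\}^m}\eta(\beta)\prod_{j\neq i}p_j(w_j,\beta_j)
\]
for some real coefficients $\eta(\beta)$.

When all $m+1$ thresholds lie in $\{1,\dots,m\}$, treating everybody and treating nobody are both equilibria. At each such profile $(r,\beta)$, move probability $\epsilon v_r\eta(\beta)$ from the second to the first. For small $\epsilon$ this is a valid selection rule. It replaces $\Omega_d$ by $\Omega_d'=\Omega_d+\epsilon v\psi^\top$. Since $A_1v=0$, no take-up probability changes.

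Set all potential outcomes other than $Y_i(d)$ to zero. Let $\iota$ be the unit vector for $z_1$, and $\iota_0$ the unit vector for $r=0$. Start from a binary $Y_i(d)$ with conditional mean $1/2$. By Appendix~\ref{app:perturb}, for small $\delta>0$ and $\epsilon>0$ we can obtain both
\[
M=\tfrac12A_1+\delta\,\iota v^\top\qquad\text{and}\qquad M'=M-\epsilon\delta\|v\|^2\iota\iota_0^\top.
\]
As $v_0=0$, we have $M'v=\delta\|v\|^2\iota$. Therefore
\[
M'\Omega_d'=M\Omega_d-\epsilon\delta\|v\|^2\iota\psi^\top+\epsilon\delta\|v\|^2\iota\psi^\top=M\Omega_d.
\]
So $M$ with the original selection rule and $M'$ with the new one generate the same data, and they have the same threshold distributions. Their values of $\mu_{1,\one,\one}$ agree at $z_0$ and differ by $\epsilon\delta\|v\|^2$ at $z_1$. By \eqref{eq:blocks}, they give different values of $\tau_D(\one)$. \qed

\subsection{Proposition~\ref{prop:low}}
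The lowest equilibrium is the limit of the increasing sets $U_0=\emptyset$ and $U_k=\{j:B_j(Z_j,U_{k-1}\setminus\{j\})=1\}$. The event that this limit is $C$ is a disjoint union over the chains $\emptyset=U_0\subsetneq\dots\subsetneq U_n=C$. By monotonicity, a given chain occurs exactly when:
\begin{itemize}
\item each $j\in U_1$ has $B_j(Z_j,\emptyset)=1$;
\item each $j\in U_k\setminus U_{k-1}$ with $k\geq2$ has $B_j(Z_j,U_{k-1})=1$ and $B_j(Z_j,U_{k-2})=0$;
\item each $j\notin C$ has $B_j(Z_j,C)=0$.
\end{itemize}
Each condition concerns one member. Given the assignment, with $w_j$ the instrument of $j$, the respective probabilities are $u_j(w_j,\emptyset)$, $u_j(w_j,U_{k-1})-u_j(w_j,U_{k-2})$ and $1-u_j(w_j,C)$. Taking $C=\{j\}$ shows that $c_j=u_j(0,\emptyset)/u_j(1,\emptyset)$.

Now let $C$ consist of $i$ and the peers with $t_j=1$. Applying $\kappa$ replaces $u_j(w_j,\cdot)$, for each peer in $C$, by
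\[
\tilde u_j(S)=u_j(0,S)-c_ju_j(1,S)=u_j(1,S)\left(\frac{u_j(0,S)}{u_j(1,S)}-c_j\right).
\]
This function is zero at $\emptyset$, nondecreasing, and positive at $\{i\}$. Chains with a peer in $U_1$ therefore get weight zero. In all other chains $U_1=\{i\}$, and the only condition on $i$ is $B_i(z,\emptyset)=1$. These chains get nonnegative weight. The chain in which all peers in $C$ join at the second step gets positive weight.

Hence $\Omega_{(1,t)}\kappa=\rho\,g_{1,\zero}$ for a constant $\rho>0$. By the first claim of Lemma~\ref{lem:transfer},
\[
\frac{(Q_{(1,t)}\kappa)[z]}{(P_{(1,t)}\kappa)[z]}=\E[Y_i(1,t)\mid B_i(z,\zero)=1].
\]
For $t=\zero$, the left-hand side is $\E[Y_i\mid D=(1,\zero),Z=(z,\zero)]$. Subtracting gives the result. \qed

\subsection{Proposition~\ref{prop:rate}}
Suppose that $H\kappa^*=q$, and that $\hat H-H$ and $\hat q-q$ are $O_p(G^{-1/2})$. The objective function at $\kappa^*$ is $O_p(G^{-1})$. Hence $\|\hat\kappa\|=O_p(1)$ and $\|\hat H\hat\kappa-\hat q\|=O_p(G^{-1/2})$. It follows that $H(\hat\kappa-\kappa^*)=O_p(G^{-1/2})$.

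Each quantity in our formulas has the form $\Lambda\kappa$, where $\Lambda$ is a matrix of cell means and $\Lambda\kappa$ is the same for all solutions. So $\Lambda$ vanishes on the null space of $H$, and $\Lambda=\Gamma H$ for some $\Gamma$. Therefore
\[
\hat\Lambda\hat\kappa-\Lambda\kappa^*=(\hat\Lambda-\Lambda)\hat\kappa+\Gamma H(\hat\kappa-\kappa^*)=O_p(G^{-1/2}).
\]
Apply this first to \eqref{eq:mandate}, where $q$ is known. This shows that $\hat P_{(a,s)}\hat\kappa_s$ estimates $\pi_{a,s}$ at the same rate, so the argument also applies to \eqref{eq:span}. The denominators have nonzero limits. \qed

\subsection{Proposition~\ref{prop:test}}
Part 1 is Theorem~\ref{thm:direct}.1. Part 2 is Lemma~\ref{lem:transfer} with $g=0$, applied to the outcome $\ind\{Y_i\in K\}$. For the same outcome, Theorem~\ref{thm:direct}.2 gives
\[
(Q^K_{(a,t)}\kappa_t)[z]=\Prob[Y_i(a,t)\in K,\ B_i(z,t)=a].
\]
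Part 3 follows from Assumption~\ref{ass:iv}.3. \qed

\end{document}
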